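\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{counter}{}
\theoremstyle{definition}
\newtheorem{remark}[counter]{Remark}
\theoremstyle{plain}
\newtheorem{corollary}[counter]{Corollary}
\newtheorem{proposition}[counter]{Proposition}
\newtheorem{theorem}[counter]{Theorem}

\begin{document}

\title{Abstract Spectral Constants via the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Schwenninger--de Vries's bound for unital bounded homomorphisms from a uniform algebra into the operators on a Hilbert space that have norm greater than one and admit an extremal pair. The usual variation by M\"obius transformations is replaced by a single quadratic polynomial, whose norm is estimated by the parallelogram law. The proof involves no inverses, limits or derivatives.
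\end{abstract}
\maketitle

\section{Introduction}

Let $H$ be a complex Hilbert space, $\mathscr{L}(H)$ the algebra of bounded operators on $H$, and $A$ a unital uniform algebra on a compact Hausdorff space $K$, with supremum norm $\|\cdot\|_{K}$. We are concerned with upper bounds for the norm of a unital bounded homomorphism
\begin{align*}
  \gamma\colon A\to\mathscr{L}(H).
\end{align*}
When $\gamma$ is the holomorphic functional calculus of an operator on a planar domain, such a bound is called a \textit{spectral constant}.

It is often easier to estimate the symmetrized map
\begin{align*}
  \gamma_{\Phi}(f):=\gamma(f)+\gamma(\Phi(f))^{*},
\end{align*}
where $\Phi\colon A\to A$ is bounded and antilinear. This is how Crouzeix--Palencia \cite{CP17} obtained the constant $1+\sqrt{2}$ for the numerical range, see also \cite{RS18}. Schwenninger--de Vries \cite[Theorem 5]{SV23} found a general way to pass from $\gamma_{\Phi}$ back to $\gamma$. They assume that $\|\gamma\|>1$ and that $\gamma$ has an \textit{extremal pair}, meaning elements $f_{0}\in A$ and $x_{0}\in H$ of norm one with $\|\gamma(f_{0})x_{0}\|=\|\gamma\|$. Their bound, Theorem \ref{main} below, allows any bounded scalar-valued functional to be subtracted from $\gamma_{\Phi}$. From it they derive the results of Crouzeix--Palencia, Okubo--Ando and von Neumann. The optimal constant $2$ for the numerical range has since been established by Jin \cite{Jin26} and Lorist--Schwenninger \cite{LS26}, but in its abstract setting the bound is sharp \cite[Example 7]{SV23}.

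The substance of the theorem is the orthogonality relation
\begin{align}\label{orthogonality}
  \langle\gamma(f_{0})x_{0},x_{0}\rangle=0,
\end{align}
valid for extremal pairs when $\|\gamma\|>1$. For matrices it goes back to Crouzeix--Gilfeather--Holbrook \cite{CGH14}, see also \cite[Theorem 5.1]{CGL18}. It is proved in \cite[Proposition 1]{SV23} by composing $f_{0}$ with M\"obius transformations that tend to the identity. The shortest versions of this argument that we know are those of Clou\^atre--Ostermann--Ransford \cite[Lemma 4.2]{COR23} and Looi \cite[Section 3]{Loo26}, the latter following Hartz--McCarthy \cite[Lemma 4.1]{HM26}. In each case one needs a family of quotients that belong to the algebra, stay in its unit ball and are respected by $\gamma$. The relation is then read off from a first-order term.

In this article we replace these steps by the parallelogram law
\begin{align}\label{parallelogram}
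  |z+i|^{2}+|z-i|^{2}=2|z|^{2}+2\leq4\qquad(|z|\leq1).
\end{align}
We evaluate $\gamma$ at one linear combination of $(f+i)^{2}$ and $(f-i)^{2}$. The outcome is an inequality for any pair of singular vectors of $\gamma(f)$, where $\|f\|_{K}\leq1$, and in the extremal case it reduces to \eqref{orthogonality}.

The whole proof is contained in Section \ref{section main} and relies on no cited result. Section \ref{section applications} carries the computation over to operator algebras, and Section \ref{section mobius} explains what it shares with the M\"obius argument.

\section{Main Result}\label{section main}

Inner products are linear in the first variable. We identify scalars with multiples of the identity, so that an element of the dual space $A'$ is also a map from $A$ to $\mathscr{L}(H)$. We begin with the inequality for singular vectors.

\begin{proposition}\label{singular}
Let $\gamma\colon A\to\mathscr{L}(H)$ be a unital bounded homomorphism on a unital uniform algebra $A\subset C(K)$, and let $f\in A$ with $\|f\|_{K}\leq1$. If $s>0$ and $x,y\in H$ are unit vectors with $\gamma(f)x=sy$ and $\gamma(f)^{*}y=sx$, then
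\begin{align*}
  (s^{2}-1)^{2}|\langle x,y\rangle|^{2}+4s^{2}\leq4\|\gamma\|^{2}.
\end{align*}
\end{proposition}
\begin{proof}
After multiplying $f$ and $y$ by the same unimodular number, we may assume that $c:=\langle x,y\rangle$ is real. Since $\langle\gamma(f^{2})x,y\rangle=\langle sy,sx\rangle=s^{2}c$, we have
\begin{align}\label{squares}
  \langle\gamma((f\pm i)^{2})x,y\rangle=(s^{2}-1)c\pm2is.
\end{align}
Call these two numbers $w$ and $\overline{w}$, respectively, and put
\begin{align}\label{test}
  g:=\overline{w}(f+i)^{2}+w(f-i)^{2}.
\end{align}
Then $\|g\|_{K}\leq4|w|$ by \eqref{parallelogram}, so
\begin{align*}
  2|w|^{2}=\langle\gamma(g)x,y\rangle\leq4|w|\|\gamma\|.
\end{align*}
Hence $|w|^{2}\leq4\|\gamma\|^{2}$, which is the assertion.
\end{proof}

The following is \cite[Theorem 5]{SV23}, with the same hypotheses and conclusion.

\begin{theorem}[Schwenninger--de Vries]\label{main}
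Let $\gamma\colon A\to\mathscr{L}(H)$ be a unital bounded homomorphism on a unital uniform algebra $A\subset C(K)$. Assume that $\|\gamma\|>1$ and that $\gamma$ has an extremal pair $(f_{0},x_{0})$. For a bounded antilinear map $\Phi\colon A\to A$ put
\begin{align*}
  d:=\inf_{\omega\in A'}\|\gamma_{\Phi}-\omega\|,\qquad m:=\langle\gamma(\Phi(f_{0})f_{0})x_{0},x_{0}\rangle.
\end{align*}
Then
\begin{align*}
  \|\gamma\|\leq\frac{d}{2}+\sqrt{\frac{d^{2}}{4}+|m|}.
\end{align*}
\end{theorem}
\begin{proof}
Write $\kappa:=\|\gamma\|$ and consider the unit vector $y:=\gamma(f_{0})x_{0}/\kappa$. Since
\begin{align*}
  \|\gamma(f_{0})^{*}y\|\leq\kappa=\langle\gamma(f_{0})^{*}y,x_{0}\rangle,
\end{align*}
the equality case of Cauchy--Schwarz gives $\gamma(f_{0})^{*}y=\kappa x_{0}$. Proposition \ref{singular} with $s=\kappa>1$ now shows that $\langle x_{0},y\rangle=0$. So for every $\omega\in A'$ we have
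\begin{align*}
  \|\gamma_{\Phi}-\omega\|\geq|\langle(\gamma_{\Phi}(f_{0})-\omega(f_{0}))x_{0},y\rangle|=\Big|\kappa+\frac{\overline{m}}{\kappa}\Big|\geq\kappa-\frac{|m|}{\kappa}.
\end{align*}
Thus $\kappa^{2}\leq d\kappa+|m|$, that is, $(\kappa-d/2)^{2}\leq d^{2}/4+|m|$.
\end{proof}

\begin{remark}
Proposition \ref{singular} involves $\gamma$ only on the linear span of $1$, $f$ and $f^{2}$. It therefore holds for any linear map $\gamma$ on this span with $\gamma(1)=1$ and $\gamma(f^{2})=\gamma(f)^{2}$. In particular, neither proof uses that $A$ is closed.
\end{remark}

\section{Applications to Operator Algebras}\label{section applications}

Nothing in this section is needed for Theorem \ref{main}. Its purpose is to show that the polynomial \eqref{test} also replaces the M\"obius argument when $A$ is not commutative or the norm is not attained.

By a \textit{unital operator algebra} we mean a subalgebra $A\subset\mathscr{L}(E)$, for some Hilbert space $E$, that contains the identity. It need not be closed. Unital uniform algebras are examples, acting by multiplication on $\ell^{2}(K)$. Let $\gamma\colon A\to\mathscr{L}(H)$ be a unital bounded homomorphism and $\kappa:=\|\gamma\|$. An \textit{extremal sequence} for $\gamma$ consists of elements $f_{k}\in A$ with $\|f_{k}\|\leq1$ and unit vectors $x_{k},y_{k}\in H$ such that $\langle\gamma(f_{k})x_{k},y_{k}\rangle\to\kappa$. Such a sequence exists by the definition of the norm. It satisfies
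\begin{align}\label{almost singular}
  \|\gamma(f_{k})x_{k}-\kappa y_{k}\|\to0,\qquad\|\gamma(f_{k})^{*}y_{k}-\kappa x_{k}\|\to0,
\end{align}
because the square of either norm is at most $2\kappa^{2}-2\kappa\operatorname{Re}\langle\gamma(f_{k})x_{k},y_{k}\rangle$. The next statement also follows from \cite[Lemma 4.1]{HM26}.

\begin{proposition}\label{sequences}
Let $A$ be a unital operator algebra and $\gamma\colon A\to\mathscr{L}(H)$ a unital bounded homomorphism with $\|\gamma\|>1$. Then $\langle x_{k},y_{k}\rangle\to0$ for every extremal sequence $(f_{k},x_{k},y_{k})$.
\end{proposition}
\begin{proof}
For $f\in A$ with $\|f\|\leq1$ and any $w\in\mathbb{C}$, the element $g$ in \eqref{test} still satisfies $\|g\|\leq4|w|$. Indeed, for unit vectors $u,v\in E$ the parallelogram law gives $\sum_{\pm}\|fu\pm iu\|^{2}\leq4$ and $\sum_{\pm}\|f^{*}v\mp iv\|^{2}\leq4$, so by Cauchy--Schwarz
\begin{align*}
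  |\langle gu,v\rangle|\leq|w|\sum_{\pm}\|fu\pm iu\|\|f^{*}v\mp iv\|\leq4|w|.
\end{align*}
As before, we may assume that each $c_{k}:=\langle x_{k},y_{k}\rangle$ is real. The numbers $w_{k}:=(\kappa^{2}-1)c_{k}+2i\kappa$ are bounded. By \eqref{almost singular}, the identity \eqref{squares} holds along the sequence with $s=\kappa$, up to an error $o(1)$. Testing $\gamma$ on \eqref{test} with $f=f_{k}$ and $w=w_{k}$ therefore gives
\begin{align*}
  2|w_{k}|^{2}\leq4\kappa|w_{k}|+o(1).
\end{align*}
Since $|w_{k}|\geq2\kappa$, it follows that $|w_{k}|\to2\kappa$, and hence $c_{k}\to0$.
\end{proof}

\subsection{Crouzeix--Greenbaum's Result}

The following bound was obtained in \cite[Section 3.4]{SV23} for functional calculi with an extremal pair, as a refinement of \cite[Theorem 2]{CG19}. With Proposition \ref{sequences} no extremal pair is required. The idea of using the product $f\Phi(f)f$ is taken from \cite{RS18}.

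\begin{corollary}
Let $A$ be a unital operator algebra, $\gamma\colon A\to\mathscr{L}(H)$ a unital bounded homomorphism with $\|\gamma\|>1$ and $\Phi\colon A\to A$ a bounded antilinear map. With $d:=\inf_{\omega\in A'}\|\gamma_{\Phi}-\omega\|$ we have
\begin{align*}
  \|\gamma\|\leq\frac{d}{2}+\sqrt{\frac{d^{2}}{4}+\|\Phi\|}.
\end{align*}
\end{corollary}
\begin{proof}
Take an extremal sequence and put $b_{k}:=\langle\gamma(\Phi(f_{k}))y_{k},x_{k}\rangle$. By \eqref{almost singular},
\begin{align*}
  \kappa^{2}|b_{k}|=|\langle\gamma(f_{k}\Phi(f_{k})f_{k})x_{k},y_{k}\rangle|+o(1)\leq\kappa\|\Phi\|+o(1).
\end{align*}
For each $\omega\in A'$, Proposition \ref{sequences} gives
\begin{align*}
  \langle(\gamma_{\Phi}(f_{k})-\omega(f_{k}))x_{k},y_{k}\rangle=\kappa+\overline{b_{k}}+o(1).
\end{align*}
Hence $d\geq\kappa-\|\Phi\|/\kappa$, and we conclude as in Theorem \ref{main}.
\end{proof}

\subsection{Hartz--McCarthy's Result}

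For a linear map $\theta$ on $A$, let $\theta^{(n)}$ denote its entrywise action on the matrix algebra $M_{n}(A)\subset\mathscr{L}(E^{n})$. The next result is \cite[Theorem 1.2]{HM26}. It extends \cite[Theorem 4.1]{COR23} and was proved with Potapov--M\"obius transformations of the operator ball. The reduction to unitary matrices used below also appears in \cite[Section 3]{Loo26}.

\begin{corollary}[Hartz--McCarthy]
Let $A$ be a unital operator algebra and $\gamma\colon A\to\mathscr{L}(H)$ a unital bounded homomorphism. For all $\omega\in A'$ and $n\geq1$ we have
\begin{align*}
  \|\gamma^{(n)}\|\leq\max\{1,\|(\gamma-\omega)^{(n)}\|\}.
\end{align*}
\end{corollary}
\begin{proof}
Assume that $\|\gamma^{(n)}\|>1$, and let $(F_{k},x_{k},y_{k})$ be an extremal sequence for the unital bounded homomorphism $\gamma^{(n)}$. For a unitary $U\in M_{n}(\mathbb{C})$ the sequence $(U^{*}F_{k},x_{k},U^{*}y_{k})$ is extremal too, so $\langle Ux_{k},y_{k}\rangle\to0$ by Proposition \ref{sequences}. The scalar matrices $\omega^{(n)}(F_{k})$ are bounded, and $M_{n}(\mathbb{C})$ has a basis of unitaries. Hence $\langle\omega^{(n)}(F_{k})x_{k},y_{k}\rangle\to0$, and therefore
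\begin{equation*}
  \|(\gamma-\omega)^{(n)}\|\geq\lim_{k\to\infty}|\langle(\gamma-\omega)^{(n)}(F_{k})x_{k},y_{k}\rangle|=\|\gamma^{(n)}\|.\qedhere
\end{equation*}
\end{proof}

\section{Relation to M\"obius Transformations}\label{section mobius}

In the notation of the proof of Proposition \ref{singular}, expanding \eqref{test} gives
\begin{align*}
  \frac{g}{8s}=f-t(1-f^{2}),\qquad t:=\frac{(s^{2}-1)c}{4s}.
\end{align*}
Up to scaling, $g$ thus lies on the tangent line at $\tau=0$ to the curve $\tau\mapsto(f-\tau)/(1-\tau f)$ used in the earlier proofs. The direction $1-f^{2}$ is therefore not new. Neither is its evaluation by the singular vector equations, which produces the factor $s^{2}-1$ in \cite[Lemma 4.2]{COR23} and \cite[Section 3]{Loo26}. The passage from \eqref{orthogonality} to Theorem \ref{main} is that of \cite{SV23}.

The difference lies in how the norm is controlled. The earlier proofs keep the curve inside the unit ball, which requires division, and reach its tangent by a limit. Writing $g$ as a combination of two squares gives instead the bound
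\begin{align*}
  \|f-t(1-f^{2})\|_{K}\leq\sqrt{1+4t^{2}}
\end{align*}
on the line itself, with no smallness condition on $t$. The curve is then unnecessary, and one explicit value of $t$ suffices.

\end{document}
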